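# BAYESIAN RANKING AND SELECTION WITH INDEPENDENT NORMAL PRIORS IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of sequential Bayesian ranking and selection with independent normal priors, normal errors of common known variance, a fixed budget, and linear loss. We show that, when the number of alternatives is part of the input, the budget is written in unary, and the tolerance is written in binary, deciding whether a given measurement is optimal is PSPACE-complete. Computing the optimal value, and deciding whether the measurement chosen by the knowledge-gradient policy is optimal, are both PSPACE-hard under Turing reductions. Thus, unless P = PSPACE, no policy computable in polynomial time is optimal on every instance. The tolerances in our instances are exponentially small, so these results do not exclude good approximations.

**Key words.** ranking and selection, knowledge gradient, sequential decision analysis, computational complexity

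**AMS subject classifications.** 62F07, 62L05, 68Q17, 90C39

## 1. Introduction

We consider an experimenter who may take $N$ noisy measurements, one at a time, before choosing one of $M$ alternatives. The unknown values of the alternatives have independent normal priors, all measurements have the same known variance, and the goal is to maximize the expected value of the final choice.

Frazier, Powell, and Dayanik [6] analyzed the knowledge-gradient (KG) policy for this problem. They showed that this one-step rule is optimal when $M=2$, in an ordered noise-free case, and whenever a persistence condition holds. They observed that dynamic programming is otherwise impractical, and most of the later literature proceeds on that basis. A large state space, however, does not prove a problem hard. The discounted bandit problem with independent normal arms has the same state space and is solved by an index [8]. Two questions therefore remain. Does some efficient rule find the optimal measurement? If not, can we at least recognize the states in which KG finds it?

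In this article we answer both questions negatively, unless P = PSPACE. With $M$ part of the input, $N$ in unary, and the tolerance in binary, we prove the following.

(i) Deciding whether a given first measurement is optimal is PSPACE-complete.

(ii) The optimal value can be computed in polynomial space, and computing it is PSPACE-hard under Turing reductions.

(iii) Deciding whether KG's first measurement is optimal is PSPACE-hard under Turing reductions.

These results concern exact or highly accurate optimization, since the differences in value that we construct are exponentially small.

The obstacle to such results is that the model leaves almost nothing to design. An alternative is described by two numbers. It has no cost of its own, no deadline, no atoms, and no correlation with other alternatives, and it may be measured at any time. We find the needed structure in a regime where every uncertain alternative lies far below a known one. There, the value of starting to measure an alternative falls sharply as the budget shrinks. A small change in a prior then makes the alternative behave like a job with a short time window. Other priors produce alternatives that are measured once, ignored for a long period, and measured again at one of two equally likely times. These act as stored random bits. Jobs and bits together can evaluate any quantified Boolean formula.

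After reviewing earlier work in section 2, we state the model and theorems in section 3. In section 4 we introduce a scheduling problem that evaluates formulas. In section 5 we analyze the regime just described, and in section 6 we use it to simulate the scheduling problem. Section 7 completes the hardness proofs.

## 2. Literature review

The KG policy was introduced by Gupta and Miescke [11]. Related Bayesian procedures include those of [1] and [3], the dynamic program is studied in [20], and a survey appears in [12]. Later analyses of KG give its limiting allocation [21] and finite-budget bounds under a submodularity assumption [23]. These works do not establish computational lower bounds.

The closest hardness result we know is that of Madani, Lizotte, and Greiner [15], who study the same objective with Bernoulli observations. They place the problem in PSPACE and prove it NP-hard using unequal measurement costs and two-point priors. They leave open the cases of unit costs and of unimodal priors. Our model has both features, though its observations are normal. Constant-factor approximations for budgeted learning appear in [10] and, recently, in [9]. NP-hardness is also known for nonadaptive maximization of an expected maximum [2] and for Pandora's box with optional inspection [7], in both cases with specially designed discrete distributions. The hardness results of [14] for the value of information rely on dependence among the unknowns.

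PSPACE-hardness for decisions under uncertainty goes back to [16]. It is known for partially observed Markov decision processes [18], restless bandits [19], and online stochastic matching [17]. In those models a reduction may choose the transition structure or the graph, which it cannot do here.

We borrow several ideas. The recursion in section 4, which alternately clips and averages a marginal value, resembles that of the sequential assignment problem [4]. The encoding of clauses as digits follows the classical subset-sum reductions [13]. The value of devoting many measurements to one alternative was studied in [5], and it underlies the single-coin look-ahead rule of [15]. The one complexity result we use is that deciding the truth of a prenex quantified Boolean formula with a 3-CNF matrix is PSPACE-complete [22].

## 3. Problem formulation

### 3.1. Model and dynamic program

Alternative $x$ has value $Y_x\sim\mathcal N(\mu_x,1/\beta_x)$, independently of the others. Measuring it returns $Y_x$ plus independent standard normal noise. As in [6], a state is $s=(\mu,\beta)\in\mathbb R^M\times(0,\infty]^M$. Define
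$$\sigma(\beta,k):=\big(1/\beta-1/(\beta+k)\big)^{1/2}.$$
A measurement of $x$ replaces $(\mu_x,\beta_x)$ by $(\mu_x+\sigma(\beta_x,1)Z,\ \beta_x+1)$, where the *innovation* $Z$ is standard normal. Writing $s'$ for the resulting state, we have
$$V^N(s)=\max_x\mu_x,\qquad Q^n(s,x)=\mathbb E\,V^{n+1}(s'),\qquad V^n(s)=\max_xQ^n(s,x).$$
KG measures an alternative that maximizes $Q^{N-1}(s,x)$. The *advantage* of $x$ is
$$\operatorname{Adv}(s,x):=Q^0(s,x)-\max_{y\ne x}Q^0(s,y).$$

### 3.2. Computational problems

An input consists of a state with rational or infinite entries, a budget $N$ in unary, and a rational tolerance $\tau>0$ in binary.

- VALUE: compute $V^0(s)$ to within $\tau$.
- MEASUREMENT: given also $x$, with the promise that $|\operatorname{Adv}(s,x)|\ge\tau$, decide whether $x$ is an optimal first measurement.
- KG-TEST: solve MEASUREMENT when $x$ is the decision of KG.

An algorithm may answer arbitrarily when the promise fails, so our lower bounds also apply to the exact problems.

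**THEOREM 3.1.** *MEASUREMENT is PSPACE-complete under polynomial-time many-one reductions. VALUE is solvable in polynomial space, and every problem in PSPACE is solvable in polynomial time with two calls to VALUE.*

**THEOREM 3.2.** *KG-TEST is PSPACE-hard under polynomial-time Turing reductions.*

The hard instances have $N\le M\le2N$. One alternative is known to have value $0$, and all other means and precisions are at most $N$ in absolute value. The space bound is routine and is proved in Appendix A.

## 4. A scheduling problem that evaluates formulas

### 4.1. Definition

Fix $H\ge2$. A *chain* is a sequence of *gates* occupying consecutive intervals $[t,t']$ that cover $[0,T]$. We call the endpoints *anchors*. There are independent fair bits, called *coins*, each belonging to one averaging gate and one later adding gate.

Each gate carries one or two *jobs*. A job $x$ is released at $t$ and pays $h_x(n)$ if run at time $n\ge t$, with $h_x(n)=0$ for $n>t'$. We list the rewards at $t,\dots,t'$ for the three kinds of gate.

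- *Clipping gate* $C[\alpha,\alpha']$, where $0\le\alpha<\alpha'\le H$. Here $t'=t+1$, and one job pays $(\alpha'-\alpha,\ \alpha')$.
- *Averaging gate* for a coin $\xi$. Here $t'=t+2$. Time $t+1$ is blocked, and $\xi$ is revealed during it. One job pays $(H,G,H)$.
- *Adding gate* for $\xi$ with weight $w\in(0,H]$. Here $t'=t+3$. Time $t+1$ is blocked if $\xi=1$, and time $t+2$ is blocked if $\xi=0$. Two jobs pay $(H,G_1,G_2,H)$ and $(H+w,G_1+w,G_2,H)$.

The numbers $G,G_1,G_2$ are arbitrary, subject to being at least $H$, and may vary between gates. Times in $\{0,\dots,T\}$ that are not blocked are *free*. At a free time the scheduler may idle or run one released job that has not yet been run.

Let $U^n(R)$ be the optimal expected reward from time $n$ onward when the set $R$ of jobs remains. It depends on the coins revealed before $n$, and $U^{T+1}=0$. Let $R^n$ be the set of jobs released at time $n$ or later.

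### 4.2. Prices

The *price* of an anchor $t$ is the loss from idling there,
$$c^t:=U^t(R^t)-U^{t+1}(R^t)\ge0.$$
We have $c^T=0$. Prices propagate backward as the names of the gates suggest.

**LEMMA 4.1.** *Suppose a gate occupies $[t,t']$ and $c':=c^{t'}\le H$ for all values of the coins. Then $c^t$ equals $\min\{\max\{c',\alpha\},\alpha'\}-\alpha$ for a clipping gate, $\mathbb E_\xi\, c'$ for an averaging gate, and $c'+w\xi$ for an adding gate.*

*Proof.* Jobs left over at $t'$ are worthless afterward. If the best of them pays $b$ at $t'$, they therefore add $(b-c')^+$ to $U^{t'}(R^{t'})$. For a clipping gate this gives $c^t=(\alpha'-\alpha-(\alpha'-c')^+)^+$, and for an averaging gate it gives $c^t=(H-\mathbb E_\xi(H-c'))^+$. These are the stated values.

For an adding gate, let $G$ be the reward of the first job at the free interior time. The second job pays $G+w(1-\xi)$ there. Omitting the common term $U^{t'}(R^{t'})$, idling at $t$ yields $G+w(1-\xi)+H-c'$. Running the second job at $t$ yields $H+w+G$, and running the first yields no more. The difference is $c'+w\xi$. ∎

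In particular $C[0,H]$ leaves the price unchanged, and we call it the *identity gate*.

**PROPOSITION 4.2.** *Given a quantified 3-CNF formula $F$, one can compute in polynomial time an integer $\ell$ of polynomial size, rationals $H$ and $\gamma$, and a description of a chain for each $L\ge0$, with the following properties.*

(a) *The first gate is $C[\gamma/4,\gamma/2]$ and the second is the identity.*

(b) *A block of $L$ identity gates separates all averaging gates from all adding gates. The remaining gates have total length at most $\ell$.*

(c) *$H\le2^\ell$, while $\gamma$ and every $\alpha'$ and $w$ are at least $2^{-\ell}$.*

(d) *$c^1=c^2=\gamma$ if $F$ is true, and $c^1=c^2=0$ otherwise.*

The proof is in Appendix A. Its idea is to represent each variable by two coins. When they differ they encode a truth value. When they agree the outcome is forced, to true in one case and to false in the other. Averaging and clipping then implement either quantifier.

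## 5. Measurement far below a known alternative

From now on every state contains a *known* alternative with mean $0$ and infinite precision. We write $s+x$ and $s-x$ for $s$ with another alternative $x$ added or removed.

### 5.1. Batch values

The value of spending $k$ measurements on one alternative and then choosing between it and the known one is
$$\nu(\mu,\beta,k):=\mathbb E\,(\mu+\sigma(\beta,k)Z)^+ .$$
Define $\psi(\beta,k):=\sigma(\beta,k)^{-2}=\beta(1+\beta/k)$ and $I(\mu,\beta,k):=\mu^2\psi(\beta,k)/2$. For $\mu\le0$, with $\sigma=\sigma(\beta,k)$ and $z=-\mu/\sigma$,
$$\nu=\frac{\sigma e^{-I}}{\sqrt{2\pi}}\int_0^\infty ue^{-zu-u^2/2}\,du. \tag{1}$$
The integral is decreasing in $z$ and of order $(1+z)^{-2}$. With $\Phi$ and $\varphi$ the normal distribution function and density, we also have
$$\partial_\mu\nu=\Phi(-z)\ge\frac{z\nu}{\sigma},\qquad \partial_\beta\nu=-\frac{\sigma\varphi(z)}2\Big(\frac1\beta+\frac1{\beta+k}\Big). \tag{2}$$
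Write $\nu_y^n:=\nu(\mu_y,\beta_y,N-n)$ and $\Sigma^n(s):=\sum_y\nu^n_y$. The known alternative contributes $0$.

**LEMMA 5.1.** *Under every policy $\Sigma^n$ is a supermartingale. For every uncertain alternative $y$,*
$$0\le V^n(s)-V^n(s-y)\le\nu_y^n,\qquad \nu^n_y\le Q^n(s,y)\le\nu_y^n+V^{n+1}(s-y).$$
*In particular $V^n\le\Sigma^n$.*

*Proof.* If $y$ is measured, its next batch value has expectation $\nu_y^n$. If it is not, its batch value does not increase. This proves the first claim. The lower bounds follow by ignoring $y$ and by measuring only $y$.

The upper bounds follow together by backward induction from $V^N(s)\le V^N(s-y)+\mu_y^+$. The first bound at $n+1$ gives the second at $n$, and it gives $Q^n(s,x)\le Q^n(s-y,x)+\nu^n_y$ for $x\neq y$. Since $V^{n+1}\le V^n$, these imply the first bound at $n$. ∎

### 5.2. Scaling

Let $P$ be an integer exceeding a sufficiently large absolute constant. Asymptotic notation refers to $P\to\infty$ and is uniform in all other quantities. Set
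$$N=P^{14},\quad \bar\beta=P^{13},\quad \Delta=P^4,\quad \epsilon=e^{-P},$$
$$A=\frac{\Delta^2\bar\beta}2=\frac{P^{21}}2,\qquad \rho=\frac{A\bar\beta}{N^2}=\frac{P^6}2.$$
A *standard* alternative, abbreviated std, has mean $-\Delta$ and precision $\bar\beta$. Let $\bar\nu_n$, $p_n$, and $\kappa_n$ be the values of $\nu$, $\partial_\mu\nu$, and $-\partial_\beta\nu/\partial_\mu\nu$ at $(-\Delta,\bar\beta,N-n)$.

We record the estimates that we will need. By (1), for $-3\Delta\le\mu\le0$, $\bar\beta/5\le\beta\le2\bar\beta$, and $1\le k\le N$,
$$\log\nu=-I+O(\log P). \tag{3}$$
Put $I_0:=A(1+1/P)$. For $n\le P^3$ we have $I(-\Delta,\bar\beta,N-n)=I_0+\rho n+o(1)$. Hence $\bar\nu_n\le p_n$, and
$$\log\bar\nu_n\ \text{ and }\ \log p_n\ \text{ both equal }\ -I_0-\rho n+O(\log P). \tag{4}$$
The Mills ratio bounds $1\le\varphi(z)/(z\Phi(-z))\le1+z^{-2}$ and (2) give
$$\kappa_n=\frac\Delta2\Big(\frac1{\bar\beta}+\frac1{\bar\beta+N-n}\Big)+O(P^{-30}).$$
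Thus $0<\kappa_n<1$ and
$$\kappa_{n+1}-\kappa_n=(1+o(1))P^{-24}/2. \tag{5}$$
Finally, suppose $-3\Delta\le\mu\le-\Delta/2$, $\bar\beta/5\le\beta\le2\bar\beta$, $N/2\le k\le N$, and $|Z|\le P^{7/2}$. Then $\sigma(\beta,1)\psi(\beta+1,k)$ and $\psi(\beta+1,k)-\psi(\beta,k)$ are both $1+o(1)$. With $\mu'=\mu+\sigma(\beta,1)Z$, it follows that
$$I(\mu',\beta+1,k)-I(\mu,\beta+1,k)=(1+o(1))\mu Z, \tag{6}$$
$$I(\mu',\beta+1,k)-I(\mu,\beta,k)=(1+o(1))\mu^2/2. \tag{7}$$

The construction rests on three separated scales in $\log\nu$. The randomness of a measurement is of order $P^4$, the effect of waiting one period is of order $P^6$, and the typical drop caused by a measurement is of order $P^8$.

### 5.3. Behavior of the optimal policy

Call a state *admissible at time $n\le P^3$* if it has at most $2N$ alternatives, at least $N-n$ of them are standard, and all precisions other than the known alternative's lie in $[\bar\beta/5,\ \bar\beta+1+n]$. Measurement preserves admissibility up to time $P^3$. Adding a standard alternative to an admissible state changes no value, because at most $N-n$ of them can still be measured and an unmeasured one is never chosen.

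The next lemma shows that batch values nearly determine the Q-factors.

**LEMMA 5.2.** *Let $s$ be admissible at time $n$ with $\Sigma^n(s)\le2e^{-A/2}$, and let $\nu^*=\max_y\nu_y^n$. Then $\Sigma^{n+1}(s)\le e^{-\rho/12}\nu^*$, and for every $y$,*
$$0\le Q^n(s,y)-\nu^n_y\le e^{-\rho/12}\nu^*.$$

To compare nearly standard alternatives we need a finer estimate, whose error is proportional to the perturbation.

**LEMMA 5.3.** *Let $x$ have mean $-\Delta+u$ and precision $\bar\beta-v$, where $\delta:=\max\{|u|,|v|\}\le e^{-P^8}$. For $n\le P^3$ we have $\nu_x^n=(1+O(e^{-P^7}))\bar\nu_n$. If $s$ is admissible at time $n$ and $V^{n+1}(s)\le\bar\nu_n$, then*
$$\big|Q^n(s+x,x)-Q^n(s,\mathrm{std})-p_n(u+\kappa_nv)\big|\le\delta\,p_n\,e^{-P^7/5}.$$

Both proofs are in Appendix A.

## 6. Simulating the scheduling problem

Given $F$, take $\ell$ from Proposition 4.2, let $P$ be the larger of $\ell^2$ and the absolute constant above, and use the chain with $L=5P^2$. Then $\rho T=(5/2+o(1))P^8$. Let $\eta$ be a power of $2$ with
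$$\log\eta=-I_0-4P^8+O(1).$$
One unit of scheduling reward will correspond to $\eta$ units of value. The results of this section are proved in Appendix A.

### 6.1. Jobs

**LEMMA 6.1.** *There is a choice of the rewards $G,G_1,G_2\in[H,e^{3\rho}]$ for which the following holds. For each job $x$ one can compute in polynomial time an alternative, also called $x$, of the form in Lemma 5.3. Whenever $s$ is admissible at time $n$ and $V^{n+1}(s)\le\bar\nu_n$, the premium*
$$\big[Q^n(s+x,x)-Q^n(s,\mathrm{std})\big]/\eta$$
*is negative if $x$ is not yet released, and is within $\epsilon$ of $h_x(n)$ otherwise.*

We also need a bound that survives unlikely observations. Let $\hat h_x(n)$ be the largest reward that $x$ can pay at time $n$ or later.

**LEMMA 6.2.** *If $x$ is a job and both $s$ and $s+x$ are admissible at time $n$, then*
$$0\le V^n(s+x)-V^n(s)\le\eta\big(\hat h_x(n)+\epsilon\big)+e^{-A/2}\Sigma^n(s).$$

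### 6.2. Coins

Call $y$ *dormant* at time $n$ if $\nu_y^n\le(1-\epsilon)\bar\nu_n$, and *active* if $(1+\epsilon)\bar\nu_n\le\nu^n_y\le e^{2\rho}\bar\nu_n$.

**LEMMA 6.3.** *Suppose a coin is revealed at time $t_0$ and later blocks $t_1$ or $t_1+1$. One can compute in polynomial time an alternative with $\beta\in[\bar\beta/4,\bar\beta/3]$ and $\mu^2\beta=(1+o(1))\Delta^2\bar\beta$ that behaves as follows.*

(a) *While unmeasured, it is dormant before $t_0$ and active at $t_0$.*

(b) *After one measurement with $\epsilon\le|Z|\le P$, it is dormant before $t_1$. If $Z>0$ it is active at $t_1$. If $Z<0$ it is dormant at $t_1$ and active at $t_1+1$.*

(c) *After a further measurement with innovation at most $P^{7/2}$ in absolute value, it is dormant through time $T$.*

### 6.3. The instance

Our instance consists of the known alternative, $N$ standard alternatives, and one alternative for each coin and each job.

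Define a *reference process* on the alternatives other than the jobs. At a free time it measures a standard alternative, and at a blocked time it measures the coin responsible. The value of a coin is $1$ if its first innovation is positive and $0$ otherwise, so the coins are independent and exactly fair.

A history $\omega$ of this process is *regular* if every first measurement of a coin has $\epsilon\le|Z|\le P$ and every other measurement has $|Z|\le P^{7/2}$. We write $(\omega,R)$ for the state reached under $\omega$ together with the set $R$ of unmeasured jobs, and $\omega'$ for the random extension of $\omega$ by one step.

At regular histories, Bellman's equation reduces to that of the scheduling problem.

**LEMMA 6.4.** *Let $\omega$ be regular at time $n\le T$, and let $R$ be any set of jobs. Then $\Sigma^n(\omega,R)\le e^{-A}$. If $n$ is blocked, then $V^n(\omega,R)=\mathbb E\,V^{n+1}(\omega',R)$. If $n$ is free, then*
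$$Q^n((\omega,R),\mathrm{std})=\mathbb E\,V^{n+1}(\omega',R),$$
*only a released job can have a larger Q-factor, and every released $x\in R$ satisfies*
$$\big|Q^n((\omega,R),x)-\eta h_x(n)-\mathbb E\,V^{n+1}(\omega',R-x)\big|\le\eta\epsilon .$$

The value $V^n$ itself contains a term much larger than $\eta$ that we cannot compute. That term does not depend on $R$, so we compare differences. Define
$$D^n(\omega):=\max_{R,R'\supseteq R^{\max\{n,2\}}}\Big|\frac{V^n(\omega,R)-V^n(\omega,R')}\eta-\big(U^n(R)-U^n(R')\big)\Big| .$$

**PROPOSITION 6.5.** *If $\omega$ is regular at time $n\le T$, then $D^n(\omega)$ and $\mathbb E\,D^{n+1}(\omega')$ are at most $\gamma/100$.*

## 7. Hardness

Let $x_0$ and $x_1$ be the jobs of the first two gates, and put $c:=c^1=c^2$. Then $x_0$ pays $(\gamma/4,\gamma/2)$ at times $(0,1)$, and $x_1$ pays $(H,H)$ at times $(1,2)$. We take $\tau=\eta\gamma/100$, which has polynomially many digits. Below, $\pm e$ denotes a quantity of absolute value at most $e$.

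### 7.1. The optimal measurement

*Proof of the lower bounds in Theorem 3.1.* Let $s$ be the instance of section 6.3. Time $0$ is free and only $x_0$ is released, so Lemma 6.4 gives $\operatorname{Adv}(s,x_0)=Q^0(s,x_0)-Q^0(s,\mathrm{std})$. In the scheduling problem,
$$U^1(R^1+x_0)-U^1(R^1)=(\gamma/2-c)^+.$$
Lemma 6.4 and Proposition 6.5 therefore give
$$\operatorname{Adv}(s,x_0)/\eta=\gamma/4-(\gamma/2-c)^+\pm\gamma/50 .$$
The right side is at least $\gamma/5$ if $F$ is true and at most $-\gamma/5$ if $F$ is false. Thus the promise holds, and $x_0$ is optimal exactly when $F$ is true.

Similarly,
$$\big[V^0(s)-V^0(s-x_0)\big]/\eta=\max\{\gamma/4,(\gamma/2-c)^+\}\pm\gamma/100 .$$
The maximum is $\gamma/4$ if $F$ is true and $\gamma/2$ otherwise, so two calls to VALUE decide $F$. ∎

**COROLLARY 7.1.** *Unless P = PSPACE, no deterministic policy whose decisions take time polynomial in the input length and $\log(1/\tau)$ has value within $\tau$ of optimal on every instance.*

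*Proof.* On the instance $s$, such a policy begins with $x_0$ exactly when $F$ is true. ∎

*Remark 7.1.* Theorem 3.1 also holds with all precisions finite, one of them being exponentially large. Giving the known alternative a standard deviation $\varsigma$ changes each Q-factor by at most $\varsigma$. Indeed, its observations can be ignored, and even learning its value $Y$ for free gains at most $\mathbb E|Y|$. We may take $\varsigma=\tau$.

### 7.2. The knowledge-gradient decision

We add an alternative that KG is sure to choose, and use the oracle to calibrate it.

*Proof of Theorem 3.2.* Add an alternative $x_*$ with precision $\bar\beta/5$ and mean $\mu_*\in[\mu_-,\mu_+]$. The endpoints are found by bisection so that $\nu^0_{x_*}/\bar\nu_0$ lies in $[1/3,1/2]$ at $\mu_-$ and in $[2,3]$ at $\mu_+$. By (3), $\mu_*^2=(5+o(1))\Delta^2$.

The known alternative has the largest mean, so $Q^{N-1}(s,y)=\nu(\mu_y,\beta_y,1)$. Every uncertain $y$ satisfies $\mu_y^2\beta_y=(1+o(1))\Delta^2\bar\beta$, and hence $I(\mu_y,\beta_y,1)=(1+o(1))A\beta_y$. All precisions other than that of $x_*$ are at least $\bar\beta/4$. By (3), KG chooses $x_*$.

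The function $I$ is affine in $1/k$ with slope $\mu^2\beta^2/2$. While $x_*$ is unmeasured, this gives
$$\log(\nu^n_{x_*}/\bar\nu_n)=(4/5+o(1))\rho n+O(\log P),$$
so $x_*$ is active at time $1$. For $n\le T$ this expression is at most $(2+o(1))P^8$. By (7), a measurement with $|Z|\le P^{7/2}$ lowers it by $(5/2+o(1))P^8$, after which $x_*$ is dormant through time $T$.

Consider two reference processes. The first measures $x_*$ at time $0$, and time $1$ is free. The second measures a standard alternative at time $0$ and $x_*$ at time $1$, which we then regard as blocked. Both continue as before. From time $1$ onward the proof of Lemma 6.4 applies to each. Since also $\Sigma^0\le e^{-A}$, the proof of Proposition 6.5 gives $\mathbb E\,D^1\le\gamma/100$ for each.

At time $0$ every batch value is at most $3\bar\nu_0$. As in the proof of Lemma 6.4, the premiums of Lemma 6.1 apply, and the best alternative other than $x_*$ is standard or is $x_0$.

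Let $g$ be the advantage of $x_*$ when the job set is $R^2$. Let $g_0$ and $g_1$ be its advantages with job sets $R^2+x_0$ and $R^2+x_1$. If $x_*$ is measured first, then $x_0$ adds $\gamma/2$ to the scheduling reward and $x_1$ adds $H$. Otherwise time $1$ is blocked, so $x_0$ adds $\gamma/4$ and $x_1$ adds $H-c$. Therefore
$$g_0=g+\eta(\gamma/4\pm\gamma/50),\qquad g_1=g+\eta(c\pm\gamma/50). \tag{8}$$

By Lemma 5.2, $g_0\le-\tau$ at $\mu_-$ and $g_0\ge\tau$ at $\mu_+$. Bisect on $\mu_*$, calling KG-TEST with job set $R^2+x_0$, until two points within $\tau$ of each other receive opposite answers. A yes implies $g_0>-\tau$, and a no implies $g_0<\tau$. Q-factors are 1-Lipschitz in $\mu_*$, so $g_0$ is 2-Lipschitz, and $|g_0|\le3\tau$ at either point. There (8) gives
$$g_1/\eta=c-\gamma/4\pm7\gamma/100 .$$
One more call, with job set $R^2+x_1$, satisfies the promise and decides $F$. ∎

## 8. Conclusion

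Independence, conjugacy, and a common variance do not make ranking and selection tractable. Finding an optimal measurement to high accuracy is as hard as any problem solvable in polynomial space, and so is checking the measurement proposed by KG. Sufficient conditions for the optimality of KG, such as those in [6], therefore cannot be completed to a polynomial-time test of whether its decision is optimal, unless P = PSPACE.

The results have limits. Our instances use many alternatives, finely chosen priors, and values of information that are exponentially small. We prove nothing about a fixed number of alternatives, identical priors, noise-free measurements, or approximation to within a fixed factor, and nothing here conflicts with the good empirical performance of KG.

## Appendix A. Proofs

**Proof of the space bound in Theorem 3.1.** By backward induction, $V^n$ is 1-Lipschitz in $\mu$ for the maximum norm. Replace $Z$ by a uniform choice among the quantiles $\Phi^{-1}((j-\frac12)2^{-b})$, $j=1,\dots,2^b$. This variable can be coupled to $Z$ with mean absolute error $O(2^{-b/2})$. With $b$ polynomial in the input length, and all quantities rounded to polynomially many digits, each level of the recursion adds an error of at most $\tau/(4N)$. Depth-first evaluation stores one state, two counters, and two accumulators at each of $N$ levels. It computes every $Q^0(s,x)$ to within $\tau/4$ in polynomial space, which solves both problems. ∎

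**Proof of Proposition 4.2.** Give clause $j$ two new innermost existential variables. Let $e_j$ be their sum, plus the number of true literals in the clause, minus $3$. The clause is satisfied exactly when its new variables can make $e_j=0$. Since $|e_j|\le3$, the sum $\sum_j10^je_j$ vanishes exactly when every $e_j$ does. This sum is an affine function, with integer coefficients, of all the variables $b_1,\dots,b_m$, listed from outermost to innermost.

Let $J$ be a power of $2$ exceeding $3\sum_j10^j$. Reducing coefficients modulo $J$, we may replace the matrix of $F$ by
$$a_0+\sum_{i=1}^m a_ib_i\equiv0\pmod J,\qquad 0\le a_0<J\le a_i<2J\quad(i\ge1).$$
Let $K$ be the least power of $2$ with $K\ge2m+1$, and set $H=2JK$. We use coins $\xi_i,\xi_i'$ for $1\le i\le m$ and $\zeta_j$ for $0\le j<\log_2K$. Define
$$X=a_0+\sum_ia_i\xi_i,\quad X'=\sum_ia_i\xi'_i,\quad W=\sum_j2^j\zeta_j,\quad d_i=\sum_{j=1}^{i}a_j(\xi_j+\xi_j'-1).$$
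Then $X,X'<JK$, and $W$ is uniform on $\{0,\dots,K-1\}$. We build the chain from its end, using Lemma 4.1. All prices below lie in $[0,H]$.

1. Adding gates for the $\xi_i$ and $\zeta_j$ produce the price $X-a_0+JW$.
2. The gate $C[JK-a_0-1,\,JK-a_0]$ turns this into $1\{X+JW\ge JK\}$.
3. Adding gates for the $\xi'_i$ add $X'/(JK)$. Before them we place the $L$ identity gates.
4. Averaging gates for the $\zeta_j$ replace the indicator by $\lfloor X/J\rfloor/K$. With $a_*=\sum_{i=0}^ma_i$, the price is now $(a_*+d_m-(X\bmod J))/(JK)$.
5. The gate $C[(a_*-1)/(JK),\,a_*/(JK)]$ produces $\gamma_mF_m$, where $\gamma_i:=4^{i-m}/(JK)$ and $F_m:=1\{d_m\ge X\bmod J\}$.
6. For $i=m,\dots,1$, averaging gates for $\xi_i'$ and $\xi_i$ turn $\gamma_iF_i$ into $\gamma_{i-1}n_i$, where $n_i$ counts the values of $(\xi_i,\xi_i')$ for which $F_i=1$. We then apply $C[\gamma_{i-1},2\gamma_{i-1}]$ if $b_i$ is existential, and $C[2\gamma_{i-1},3\gamma_{i-1}]$ if it is universal. The result is $\gamma_{i-1}F_{i-1}$, where $F_{i-1}$ is $1\{n_i\ge2\}$ or $1\{n_i\ge3\}$, respectively.

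We claim that $F_i=1$ if $d_i\ge J$, and that $F_i=0$ if $d_i<0$. We claim also that if $\xi'_j=1-\xi_j$ for all $j\le i$, then $F_i$ is the truth value of the formula with $b_j=\xi_j$ substituted for $j\le i$.

All three claims hold for $i=m$. Suppose they hold for $i$. If $d_{i-1}\ge J$, three outcomes have $d_i\ge J$, so $n_i\ge3$. If $d_{i-1}<0$, three outcomes have $d_i<0$, so $n_i\le1$. In the situation of the third claim $d_{i-1}=0$, so the outcome $(1,1)$ gives $F_i=1$ and the outcome $(0,0)$ gives $F_i=0$. Thus $n_i$ is one plus the number of values of $b_i$ that make the remaining formula true. This proves the claims for $i-1$.

Hence $F_0$ is the truth value of $F$. Set $\gamma=\gamma_0$ and prepend the two gates in (a). A polynomially bounded $\ell$ satisfies (b) and (c). ∎

**Proof of Lemma 5.2.** Let $k=N-n$ and let $y$ be uncertain. Since $\sigma(\beta_y,k)\ge P^{-O(1)}$ and $\nu_y^n\le2e^{-A/2}$, we have $\mu_y<0$, and (1) gives $I(\mu_y,\beta_y,k)\ge(1/2-o(1))A$. Therefore
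$$I(\mu_y,\beta_y,k-1)-I(\mu_y,\beta_y,k)=\frac{\beta_y\,I(\mu_y,\beta_y,k)}{(k+\beta_y)(k-1)}\ge\frac\rho{11}.$$
The other factors in (1) decrease when $k$ does, so $\nu_y^{n+1}\le e^{-\rho/11}\nu^n_y$. Summing over at most $2N$ alternatives gives the first claim. Lemma 5.1 then gives the second, the Q-factor of the known alternative being $V^{n+1}(s)$. ∎

**Proof of Lemma 5.3.** We may assume $\delta>0$. Let $k=N-n$ and $r=e^{-P^7/4}$. For $|\theta|\le r$, let $x_\theta$ have mean $-\Delta+\theta u/\delta$ and precision $\bar\beta-\theta v/\delta$. Let $\nu(\theta)$ be its batch value, $\phi_\theta$ its prior density, and $q(\theta)=Q^n(s+x_\theta,x_\theta)$. Then
$$q(0)=Q^n(s,\mathrm{std}),\qquad \delta\,\nu'(0)=p_n(u+\kappa_nv).$$
By (1) and (2), the first two derivatives of $\nu(\theta)$ are at most $P^{O(1)}\nu(\theta)$ in absolute value. This proves the claim about $\nu_x^n$ and shows that $\nu(\theta)=(1+o(1))\bar\nu_n$.

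We show that $q-\nu$ is almost constant and almost convex, and conclude that its slope is small.

*Step 1.* Let $V'=V^{n+1}(s)\le\bar\nu_n$, and let $\tilde\nu$ be the batch value of $x_\theta$ at time $n+1$ after it is measured. Then $\mathbb E\tilde\nu=\nu(\theta)$, and Lemma 5.1 gives
$$V'+\nu(\theta)\ \ge\ q(\theta)\ \ge\ \mathbb E\max\{V',\tilde\nu\}\ =\ V'+\nu(\theta)-\mathbb E\min\{V',\tilde\nu\}.$$
By (3) and (7), $\tilde\nu\le e^{-P^8/3}\bar\nu_n$ unless $|Z|>P^{7/2}$, an event of probability at most $2r^2$. Hence
$$V'-3r^2\bar\nu_n\le q(\theta)-\nu(\theta)\le V'. \tag{9}$$

*Step 2.* Fix $\theta_1\in[-r,r]$. Take a rule for measurement and final choice that attains $q(\theta_1)$, and regard it as a fixed function of the observations. We may suppose that it chooses $x$ only when the posterior mean of $x$, computed under $\theta_1$, is positive, and that otherwise it chooses the best alternative in $s$. Let $g(y)$ be the expected true value of its choice given $Y_x=y$. The rule is feasible under every $\theta$, so
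$$q(\theta)\ge\int g\,\phi_\theta\,dy,\quad\text{with equality at }\theta=\theta_1. \tag{10}$$

Given $Y_x=y$, the observations of $x$ are independent of the alternatives in $s$, and at most $k-1$ measurements go to those alternatives. Their contribution to $g(y)$ thus lies in $[0,V']$. It follows that $|g(y)|\le|y|\chi(y)+\bar\nu_n$, where $\chi(y)$ is the conditional probability of choosing $x$.

Choosing $x$ requires its posterior mean to be positive after some number $j\le k$ of its own observations. Under $\theta_1$ this has the largest probability when $j=k$. A union bound and (1) give $\int\chi\,\phi_{\theta_1}dy\le P^{O(1)}\bar\nu_n$.

For $|y|\le P^5$, the first two $\theta$-derivatives of $\log\phi_\theta(y)$ are bounded by $P^{O(1)}$. As $r$ is exponentially small, $|\partial^2_\theta\phi_\theta(y)|\le P^{O(1)}\phi_{\theta_1}(y)$ there. The region $|y|>P^5$ contributes at most $e^{-P^{22}}\le\bar\nu_n$ to $\int(1+|y|)|\partial_\theta^2\phi_\theta|\,dy$.

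Consequently there is a number $B=P^{O(1)}\bar\nu_n$, independent of $\theta_1$, that bounds the absolute second derivatives of both $\int g\phi_\theta\,dy$ and $\nu(\theta)$ on $[-r,r]$. By (10), the function $q(\theta)-\nu(\theta)+B\theta^2$ is a supremum of convex functions, and so is convex.

*Step 3.* By (9), this convex function varies by at most $P^{O(1)}r^2\bar\nu_n$ on $[-r,r]$. Its Lipschitz constant on $[-r/2,r/2]$ is therefore at most $P^{O(1)}r\bar\nu_n$. Since $\delta\le r/2$,
$$|q(\delta)-q(0)-\delta\nu'(0)|\le P^{O(1)}r\delta\,\bar\nu_n\le\delta\,p_ne^{-P^7/5}.\qquad∎$$

**Proof of Lemma 6.1.** Take times $t<t'\le\min\{t+3,T\}$ and rewards $0\le b\le b'$ with $2^{-\ell}\le b'\le H$. By (5), there is a unique pair $(u,v)$ for which $h(n):=p_n(u+\kappa_nv)$ equals $b$ at $t$ and $b'$ at $t'$. Explicitly,
$$h(n)=b\,\frac{p_n}{p_t}\,\frac{\kappa_{t'}-\kappa_n}{\kappa_{t'}-\kappa_t}+b'\,\frac{p_n}{p_{t'}}\,\frac{\kappa_n-\kappa_t}{\kappa_{t'}-\kappa_t},$$
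and $|u|,|v|\le P^{O(1)}b'/p_{t'}$. By (4) and (5), the second term dominates for $n\ne t$:
$$h(n)=(1+o(1))\,b'\,\frac{p_n}{p_{t'}}\,\frac{n-t}{t'-t}. \tag{11}$$

Replace $u$ and $v$ by integers within distance $1$. These have polynomially many digits and can be found in polynomial time, since we evaluate $\Phi$ and $\varphi$ only at arguments of polynomial size. Give $x$ mean $-\Delta+\eta u$ and precision $\bar\beta-\eta v$. The size of this perturbation is at most
$$\eta P^{O(1)}H/p_T=e^{-(3/2+o(1))P^8},$$
so Lemma 5.3 applies. Including the rounding, the premium differs from $h(n)$ by at most $e^{-P^7/6}\,b'p_n/p_{t'}$. Together with (4) and (11), this gives three conclusions.

- For $n<t$, the premium is negative.
- For $t\le n\le t'$, it is within $e^{-P^7/6+4\rho}\le\epsilon/2$ of $h(n)$.
- For $t'<n\le P^3$, its absolute value is at most $P^{O(1)}He^{-\rho}\le\epsilon/2$.

For a clipping gate, use $(b,b')=(\alpha'-\alpha,\alpha')$. For an averaging gate, and for the first job of an adding gate, use $(H,H)$ and define $G$ or $G_1,G_2$ as the interior values of $h$. These lie in $[H,e^{3\rho}]$ by (11).

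For the second job of an adding gate, add the pair $(u,v)$ of the first job to the pair for times $(t,t+1)$ and rewards $(w,w)$. The main term in Lemma 5.3 is linear in $(u,v)$ and its error bound is subadditive, so the conclusions add. ∎

**Proof of Lemma 6.2.** By Lemmas 5.1 and 5.3, the difference lies in $[0,2\bar\nu_n]$. This proves the claim when $n=P^3$, because $2\bar\nu_{P^3}\le\eta\epsilon$. It also proves the claim when $\Sigma^n(s)\ge e^{-A/2}$, because $2\bar\nu_n\le e^{-A}$.

In the remaining case we use backward induction. If some $y\ne x$ is optimal in $s+x$, measure $y$ in $s$ as well. The induction hypothesis and the supermartingale property give the claim.

Suppose instead that $x$ is optimal. Lemma 5.2 applies to $s+x$ and gives $\nu^*\le Q^n(s+x,x)\le2\bar\nu_n+e^{-\rho/12}\nu^*$. Hence $\nu^*\le3\bar\nu_n$ and $V^{n+1}(s)\le\Sigma^{n+1}(s+x)\le\bar\nu_n$. Lemma 6.1 now yields
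$$V^n(s+x)\le Q^n(s,\mathrm{std})+\eta(\hat h_x(n)+\epsilon)\le V^n(s)+\eta(\hat h_x(n)+\epsilon).\qquad∎$$

**Proof of Lemma 6.3.** Put $k_0=N-t_0+\frac12$ and $k_1=N-t_1$, so that $k_0-k_1=(5+o(1))P^2$. For $\beta=\lambda\bar\beta$ with $\lambda\in[1/4,1/3]$, define
$$\Lambda(\lambda)=\log\frac{\psi(\beta+1,k_1)}{\psi(\beta,k_0)}-\log\frac{\psi(\bar\beta,k_1)}{\psi(\bar\beta,k_0)} .$$
Direct expansion gives
$$\log\frac{\psi(\beta+1,k_1)}{\psi(\beta,k_1)}=\frac{1+o(1)}{\lambda\bar\beta},\qquad\log\frac{\psi(\beta,k_1)}{\psi(\beta,k_0)}=\frac{5\lambda+o(1)}{\bar\beta},$$
and the second formula also holds for $\lambda=1$. Thus $\bar\beta\Lambda(\lambda)=1/\lambda-5(1-\lambda)+o(1)$, which is positive at $1/4$ and negative at $1/3$. Bisection finds a rational $\lambda$ with $|\Lambda(\lambda)|\le P^{-21}$.

For $\mu\in[-3\Delta,-\Delta]$, the function $\log(\nu(\mu,\beta+1,k_1)/\bar\nu_{t_1})$ is increasing, has derivative at most $P^{O(1)}$, and changes sign by (3). A second bisection finds a rational $\mu$ with
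$$\big|\log(\nu(\mu,\beta+1,k_1)/\bar\nu_{t_1})\big|\le\epsilon. \tag{12}$$
By (3), $I(\mu,\beta+1,k_1)=I(-\Delta,\bar\beta,k_1)+O(\log P)$. These exponents are of order $P^{21}$, so our choice of $\lambda$ also gives $I(\mu,\beta,k_0)=I(-\Delta,\bar\beta,k_0)+O(\log P)$. In particular $\mu^2\beta=(1+o(1))\Delta^2\bar\beta$.

Let $\Gamma_n$ be the logarithm of the ratio of the coin's batch value to $\bar\nu_n$. As a function of $1/k$, the exponent $I$ is affine. Its slope is $\rho N^2$ for a standard alternative and $(\lambda+o(1))\rho N^2$ for the coin. While the coin is unmeasured, therefore,
$$\Gamma_n=(1-\lambda+o(1))\rho\,(n-t_0+\tfrac12)+O(\log P),$$
which proves (a). After one measurement with $|Z|\le P$, (6) gives
$$\Gamma_n=(1-\lambda+o(1))\rho\,(n-t_1)+O(P^5). \tag{13}$$
This proves (b), apart from the comparison with $1\pm\epsilon$ at $n=t_1$.

For that comparison, (2) gives $\partial_\mu\log\nu\ge|\mu|\psi(\beta+1,k_1)$. The change $\sigma(\beta,1)Z$ in the mean thus moves $\log\nu$ in the direction of $Z$ by at least $\Delta|Z|/2\ge4\epsilon$. By (12), $\Gamma_{t_1}\ge3\epsilon$ if $Z>0$ and $\Gamma_{t_1}\le-3\epsilon$ if $Z<0$.

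Finally, $n-t_1\le\ell\le\sqrt P$ for $n\le T$, so (13) is at most $P^7$. By (7), the second measurement lowers it by at least $P^8/3$. This proves (c). ∎

**Proof of Lemma 6.4.** The state $(\omega,R)$ is admissible. By (3) and (7), standard alternatives that have been measured are dormant. By Lemma 6.3, the coin responsible for a blocked time is active then, and coins are otherwise dormant. Jobs and standard alternatives have batch values within $\epsilon\bar\nu_n/2$ of $\bar\nu_n$. Thus $\Sigma^n\le2Ne^{2\rho}\bar\nu_0\le e^{-A}$, and Lemma 5.2 applies.

At a blocked time, the active coin has Q-factor at least $\nu^*\ge(1+\epsilon)\bar\nu_n$. Every other Q-factor is at most $(1+\epsilon/2)\bar\nu_n+e^{-\rho/12}\nu^*<\nu^*$. The coin is therefore optimal.

At a free time $\nu^*\le3\bar\nu_n$. A dormant alternative, including the known one, then has Q-factor below $\bar\nu_n$, and so below that of a standard alternative. Also $V^{n+1}(\omega,R-x)\le\Sigma^{n+1}(\omega,R)\le\bar\nu_n$, so Lemma 6.1 applies with $s=(\omega,R-x)$. This gives the formula for released jobs. An unreleased job has a negative premium, and $V^{n+1}(\omega',R-x)\le V^{n+1}(\omega',R)$, so it is worse than a standard alternative. ∎

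**Proof of Proposition 6.5.** We first bound $D^n$ at any history, regular or not. Each set in its definition is obtained from $R^{\max\{n,2\}}$ by adding at most $P^3$ jobs. Let $\hat h^n$ be the largest value of $\hat h_x(n)$ among jobs outside $R^{\max\{n,2\}}$. Adding one such job raises $U^n$ by an amount in $[0,\hat h^n]$. With Lemma 6.2, this gives
$$D^n(\omega)\le2P^3\big(\hat h^n+\epsilon+e^{-A/2}\Sigma^n(\omega,R^0)/\eta\big). \tag{14}$$

Let $\bar D^n$ be the supremum of $D^n$ over regular histories. If $\omega$ is regular at time $n\le T$, Lemmas 5.1 and 6.4 give
$$\mathbb E\big[e^{-A/2}\Sigma^{n+1}(\omega',R^0)/\eta\big]\le e^{-3A/2}/\eta\le\epsilon .$$
Since $\hat h^{T+1}=0$, it follows that $\mathbb E\,D^{T+1}(\omega')\le4P^3\epsilon$.

For $n<T$, we bound the contribution of irregular $\omega'$ in two cases. If a coin is revealed at time $n$, then $\omega'$ is irregular with probability at most $\epsilon$. In this case $n+1$ ends an averaging gate, so $\hat h^{n+1}\le H$. At any other time, $\omega'$ is irregular with probability at most $2e^{-P^7/2}$, and $\hat h^{n+1}\le2e^{3\rho}$. In both cases (14) gives
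$$\mathbb E\,D^{n+1}(\omega')\le\bar D^{n+1}+6P^3H\epsilon. \tag{15}$$

Next, by the definition of $D^{n+1}$, there is a number $m(\omega')$, independent of $R$, such that
$$\big|V^{n+1}(\omega',R)/\eta-U^{n+1}(R)-m(\omega')\big|\le D^{n+1}(\omega')/2$$
for all $R\supseteq R^{\max\{n+1,2\}}$. Namely, $m(\omega')$ is the midpoint of the range of $V^{n+1}/\eta-U^{n+1}$ over these sets. A set containing $R^{\max\{n,2\}}$ still contains $R^{\max\{n+1,2\}}$ after a job released by time $n$ is removed.

By Lemma 6.4, $V^n/\eta$ satisfies the same recursion as $U^n$, with rewards changed by at most $\epsilon$. Therefore, for all $R\supseteq R^{\max\{n,2\}}$,
$$\big|V^n(\omega,R)/\eta-U^n(R)-\mathbb E\,m(\omega')\big|\le\epsilon+\mathbb E\,D^{n+1}(\omega')/2 ,$$
and so $D^n(\omega)\le2\epsilon+\mathbb E\,D^{n+1}(\omega')$.

Combining this with (15) over $T+1\le6P^2$ steps bounds both quantities in the proposition by $P^6H\epsilon$. Since $H/\gamma\le4^{\sqrt P}$ and $\epsilon=e^{-P}$, this is at most $\gamma/100$. ∎
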